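# Exact Shapley Covariances for FANOVA Gaussian Processes: Stable Recursions Need $\Theta(d^2\log d)$ Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic Shapley values of a FANOVA Gaussian process are jointly Gaussian, and each mean and variance can be computed in time quadratic in the number $d$ of features. Comparing features requires the whole covariance matrix. Its $d^2$ entries leave room for a quadratic algorithm, yet the published recursion spends $O(d^4)$ operations on its prior term, and later techniques give $O(d^3)$. We determine the cost of this term among numerically stable straight-line programs over $+,-,\times$. For a model with interactions of order at most $r$ it is $\Theta(d^2\log r)$, so quadratic time is *unattainable* for the full model. The same logarithm multiplies the leading cost of pairwise Shapley interactions: with $n$ training points, they take $\Theta(nd^2\log r)$ operations for *local* and $\Theta(n^2d^2\log r)$ for *global* explanations. The lower bound is unconditional and permits subtraction. It holds even if the outputs need only be correct up to an arbitrary finite factor. The logarithm disappears if stability is dropped, and it is absent for interaction indices of every fixed order above two.

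## 1 Introduction

An explanation of a probabilistic model should say how far its attributions can be trusted. Stochastic Shapley values [2] do so by making the attribution of each feature a random variable. Whether one feature outranks another then depends on how their attributions vary together, so the full covariance matrix is needed.

*FANOVA Gaussian processes* (FANOVA GPs) are a model class for which this matrix has a closed form. Mohammadi, Muandet, Tiddi, ten Teije and Chau [1] express it through elementary symmetric polynomials (ESPs) and evaluate each entry in time quadratic in $d$. Their Algorithm 1 treats every pair separately, which costs $O(d^4)$ operations for the prior term alone. They also observe that Newton's identities suffer from cancellation, and replace them with a stable recursion. How fast can such a recursion be?

Later work narrows this question without settling it. The prefix–suffix method of [3] shares work among the $d$ attributions. Running it once for each excluded feature handles all pairs in $O(d^3)$ operations, the best bound for stable exact evaluation that we know from the literature. Quadrature speeds up product games [4] and GPs over coalitions [5], but relies on their product structure. Second derivatives of ESPs have also long been computed in psychometrics [6]. Lower bounds such as those of [7] count queries to a black-box game, and do not constrain an algorithm that knows the kernel. For the present problem we know of no earlier lower bound beyond the number of outputs.

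This paper gives matching bounds for every number of features, interaction order and sample size.

1. **Computing the pairs.** A subtraction-free recursion returns the prior Shapley covariance in $O(d^2\log r)$ operations, and all local pairwise interactions in $O(nd^2\log r)$ (Theorem 2).
2. **Proving that the logarithm is necessary.** Every stable program over $+,-,\times$ needs this many operations, up to a constant factor (Theorem 4). This is the main result.
3. **Locating its cause.** An unstable program needs only $O(nd^2)$ operations (Proposition 3). For every fixed $t\ge3$, a stable one computes all interactions of order $t$ in $O(nd^t)$.

The recursion follows the binary-tree constructions of Valiant [8] and Kaski, Koivisto and Korhonen [9]. That stability can force extra operations goes back to Miller's work on matrix multiplication [10]. Our rounding model, and the idea of pruning a program to its dominant terms, come from Demmel, Dumitriu and Holtz [11].

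The closest lower-bound technique is that of Raz, Shpilka and Yehudayoff [12] and Alon, Kumar and Volk [13]. They use the fact that a gate missing few variables can serve few partial derivatives. With a single threshold for "few", [13] obtains an almost quadratic bound for syntactically multilinear circuits computing a different polynomial. Here a quadratic bound is trivial. We exceed it by collecting a contribution from each of logarithmically many scales.

## 2 Preliminaries

**Notations.** The feature set is $\mathcal D=\{1,\dots,d\}$, with $d\ge4$. For a vector $z$ and $S\subseteq\mathcal D$, write $z_S=\prod_{j\in S}z_j$. The ESP of degree $q$ on $B\subseteq\mathcal D$ is $e_q(B)=\sum_{S\subseteq B,\,|S|=q}z_S$. The largest interaction order of the model is $r$, where $2\le r\le d$.

### 2.1 Shapley attributions of a FANOVA Gaussian process

A FANOVA GP has kernel $\sum_{|S|\le r}\sigma_{|S|}^2\prod_{j\in S}\tilde k_j$, where the $\tilde k_j$ are centered one-dimensional kernels. Let $\Sigma$ be the covariance matrix of the noisy training outputs $\mathbf y$, and let $\boldsymbol\alpha=\Sigma^{-1}\mathbf y$. For training inputs $\mathbf X$ and a test input $\mathbf x$, put $\bar z_j=\tilde k_j(x_j,x_j)\ge0$ and $z_{mj}=\tilde k_j(x_j,\mathbf X_{mj})$. By [1, Proposition 4], the stochastic Shapley values have posterior means $\boldsymbol\ell_i^\top\boldsymbol\alpha$ and covariances

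$$
\operatorname{Cov}(\phi_i,\phi_j)=\sum_{S\supseteq\{i,j\}}\frac{\sigma_{|S|}^2}{|S|^2}\,\bar z_S-\boldsymbol\ell_i^\top\Sigma^{-1}\boldsymbol\ell_j,
\qquad
(\boldsymbol\ell_i)_m=\sum_{S\ni i}\frac{\sigma_{|S|}^2}{|S|}\prod_{j\in S}z_{mj},
\tag{1}
$$

with $\sigma_q=0$ for $q>r$. The first term is the *prior covariance*.

The Shapley interaction index of a set $I$, in a game with Möbius coefficients $\mu$, is $\sum_{S\supseteq I}\mu(S)/(|S|-|I|+1)$ [14]. In the local game, $\mu(S)$ has posterior mean $\sigma_{|S|}^2\sum_m\alpha_m\prod_{j\in S}z_{mj}$. In the global game, $\mu(S)=\sigma_{|S|}^4\sum_{m,m'}\alpha_m\alpha_{m'}\prod_{j\in S}(\mathbf L_j)_{mm'}$, where each $\mathbf L_j$ is a symmetric matrix of one-dimensional integrals [1, Proposition 3 and Theorem 7].

These sums share one form. For weights $\gamma\in\mathbb R^r$, coefficients $\alpha\in\mathbb R^n$ and a matrix $Z\in\mathbb R^{n\times d}$, define

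$$
H_I(\gamma,\alpha,Z)=\sum_{m=1}^n\alpha_m\sum_{S\supseteq I,\ |S|\le r}\gamma_{|S|}\prod_{j\in S}z_{mj}.
\tag{2}
$$

The *order-$t$ task* is to compute $H_I$ for all $I$ of size $t$. The order-two task covers the following cases.

| Quantity | Rows of $Z$ | $\gamma_q$ for $q\ge2$ |
|---|---|---|
| Prior covariance, $i\ne j$ | the single row $\bar z$ | $\sigma_q^2/q^2$ |
| Mean local pairwise interactions | one per training point | $\sigma_q^2/(q-1)$ |
| Global pairwise interactions | one per pair $m\le m'$ | $\sigma_q^4/(q-1)$ |

Like the algorithms of [1, 3], we treat the entries of $Z$ as separate inputs, with no assumption on the base kernels.

### 2.2 Stable programs

A *program* is a directed acyclic graph whose leaves are inputs or real constants. Each other node is a *gate* that applies $+$, $-$ or $\times$ to two children. The *size* is the number of gates. A program is *monotone* if it has no subtractions and no negative constants. In rounded arithmetic, each gate $v$ multiplies its result by $1+\delta_v$, where the errors $\delta_v$ are small but otherwise arbitrary [11]. We write $\widehat H_I$ for the computed outputs.

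**Definition 1 (Stability).** A program is *stable* if there are $\varepsilon>0$ and $1\le\Lambda<\infty$ such that

$$
H_I/\Lambda\le\widehat H_I\le\Lambda H_I
\tag{3}
$$

for every output, all inputs in $[0,1]$, and all errors $|\delta_v|\le\varepsilon$.

The requirement is deliberately weak. Both constants may depend on $n,d,r$ and the program. Nothing is asked on negative inputs, and the program need not be exact when $\delta=0$. In particular, the usual componentwise guarantee

$$
|\widehat H_I-H_I|\le\eta\,H_I(|\gamma|,|\alpha|,|Z|)
\tag{4}
$$

implies stability whenever $\eta<1$.

## 3 Explaining pairs of features with a dyadic recursion

The sums for two nearby pairs involve almost the same features, so we share the work done on those features. Fix one row $z$ and an order $t$, and put $\gamma_q=0$ for $q>r$. For $B\subseteq\mathcal D$, summarize everything outside $B$ by

$$
\psi_B(a)=\sum_{q\ge0}\gamma_{t+a+q}\,e_q(\mathcal D\setminus B),\qquad 0\le a\le|B|.
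$$

Then $\psi_{\mathcal D}(a)=\gamma_{t+a}$, and the inner sum in (2) equals $z_I\,\psi_I(0)$. Removing a set $E\subseteq B$ is a convolution:

$$
\psi_{B\setminus E}(a)=\sum_{c=0}^{|E|}e_c(E)\,\psi_B(a+c).
\tag{5}
$$

**The algorithm.** Pad $d$ to a power of two with zero features. For each power of two $\beta\le d$, split $\mathcal D$ into consecutive *blocks* of size $\beta$. A *region* of level $\beta$ is a union of between one and $t$ such blocks.

1. Compute the ESPs of every block, up to degree $r$, from those of its two halves.
2. For $\beta=d/2,\dots,2,1$, compute $\psi_B$ for every region $B$ of level $\beta$. Start from the union of the parents of its blocks, and remove the surplus blocks one at a time by (5).
3. Return $z_I\psi_I(0)$ for every $|I|=t$. Weight the rows by $\alpha$ and add them.

**Theorem 2.** *For fixed $t$, this is an exact monotone program for the order-$t$ task. Its size is*

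$$
O(ndr)\ \text{ if } t=1,\qquad O(nd^2\log r)\ \text{ if } t=2,\qquad O(nd^t)\ \text{ if } t\ge3.
$$

*On all real inputs it satisfies (4) with $\eta=(1+\varepsilon)^{O(n+d\log d)}-1$. In particular, it is stable.*

Level $\beta\le r$ has about $(d/\beta)^t$ regions, each costing about $\beta^2$. The coarse levels dominate for $t=1$ and the fine levels for $t\ge3$. For pairs, all these levels cost the same. A faster convolution breaks the tie.

**Proposition 3.** *In exact arithmetic, the order-two task has a program of size $O(nd^2)$.*

The next section shows that no stable program achieves this saving.

## 4 Explaining the logarithm with a lower bound

**Theorem 4.** *There is an absolute constant $c_0>0$ such that the following hold for all $n\ge1$ and $d\ge4$.*

1. *For $2\le r\le d$, every stable program for the order-two task has size at least $c_0\,nd^2\log r$.*
2. *Let $2\le r\le d/2$. Fix any $\alpha>0$ and $\gamma\ge0$ with $\gamma_r>0$, and allow the program to be tailored to them. If it satisfies (3) for all $Z\ge0$, the same bound holds. This includes every exact monotone program.*

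**Corollary 5.** *Among stable programs, the prior Shapley covariance takes $\Theta(d^2\log r)$ operations. Local pairwise interactions take $\Theta(nd^2\log r)$, and global ones take $\Theta(n^2d^2\log r)$. Moreover, for $3\le r\le d/2$, the Hessian of $e_r(\mathcal D)$ has monotone complexity $\Theta(d^2\log r)$.*

Given $\Sigma^{-1}$ and $\boldsymbol\alpha$, Theorem 2 yields the entire posterior (1) in $O(n^2d+nd^2+d^2\log r)$ operations. Conversely, the posterior covariance equals the prior covariance when all $z_{mj}$ vanish. Any program for (1) that is stable in this special case therefore needs $\Omega(d^2\log r)$ operations.

### 4.1 From rounding errors to families of sets

The first step of the proof discards all coefficients and records only which monomials each gate produces.

**Definition 6 (Set circuit).** A *set circuit* is a directed acyclic graph in which each node $v$ has a nonempty family $\mathcal F_v$ of sets of variables, all of one size $\deg v$. Let $V_v$ be the union of these sets. There are three types of node.

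- A *leaf* has family $\{\varnothing\}$, or $\{\{z\}\}$ for a variable $z$.
- A *union gate* has one or two children, and its family is the union of theirs.
- A *join gate* has children $v',v''$ with $V_{v'}\cap V_{v''}=\varnothing$, and its family is $\{A'\cup A'':A'\in\mathcal F_{v'},\ A''\in\mathcal F_{v''}\}$.

We identify the variable $z_{mj}$ with the pair $(m,j)$.

**Lemma 7.** *Let $r\le d/2$. A program satisfying either hypothesis of Theorem 4 yields a set circuit with no more gates, whose output for each pair $\{i,j\}$ has family*

$$
\mathcal G_{ij}=\big\{\{m\}\times S:\ 1\le m\le n,\ \{i,j\}\subseteq S\subseteq\mathcal D,\ |S|=r\big\}.
$$

### 4.2 A harmonic charge for every output

We divide the cost of each gate among the outputs that could use it, and show that every output pays a harmonic sum. This sum comes from a covering inequality.

**Lemma 8.** *Let $p$ be prime, $|W|=2p$ and $0\le s<p$. Let $A_1,\dots,A_s$ and $B_1,\dots,B_h$ be subsets of $W$, and let $a_1,\dots,a_s\in\{1,\dots,p-1\}$. Suppose that every $p$-subset $R\subseteq W$ either has $|R\cap A_l|=a_l$ for some $l$, or is disjoint from some $B_l$. Then*

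$$
\sum_{l=1}^h2^{-|B_l|}\ge2^{-s}.
$$

The proof combines two known tools. One is a form of Hegedűs's lemma [15], which also underlies [13]. The other is the embedding of a cube in the middle layer by a matching [16, 17].

For a set circuit on a variable set $\Omega$, let $M_v=\Omega\setminus V_v$ be the variables *missing* from $v$. Let $C_v$ be the variables *common* to all members of $\mathcal F_v$.

**Theorem 9.** *There is a $k_0$ such that the following holds for $k\ge k_0$ and $|\Omega|\ge2k$. Consider a set circuit on $\Omega$ with designated nodes, called roots, whose families have as their union exactly the $k$-subsets of $\Omega$. Then its charge*

$$
\chi=\sum_{v:\,|\mathcal F_v|\ge2}\binom{|M_v|+|C_v|+2}{2}^{-1}+\sum_{v\text{ a root}}\binom{|C_v|+2}{2}^{-1}
\tag{6}
$$

*is at least $\frac1{135}\ln k$.*

We apply this with $\Omega=\mathcal D\setminus\{i,j\}$. The binomial coefficients then bound the number of pairs that a gate can serve, so each gate receives total charge at most two. Summing over rows and pairs gives Theorem 4. All proofs are in Appendix A.

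## 5 Illustrations

**An unstable shortcut.** When only $\gamma_3$ is nonzero, each pair needs $e_1(\mathcal D\setminus\{i,j\})$. One could compute it as $e_1(\mathcal D)-z_i-z_j$. Take $z_i=z_j=1$ and let the other entries tend to zero. The true value tends to zero, while the rounding error in $e_1(\mathcal D)$ can remain of order $\varepsilon$. Thus (3) fails for every $\Lambda$.

**The charge of the usual recursion.** The stable ESP routine of [1, Algorithm 2] adds one variable at a time. For $\ell<k$, about $2\ell$ of the gates leading to $e_k$ miss exactly the last $\ell$ variables. Each contributes about $2/\ell^2$ to (6), so the charge has order $\sum_{\ell<k}1/\ell$. By Theorem 9, no other arrangement of the computation lowers this by more than a constant factor.

## 6 Discussion

Stable recursions for pairwise attributions of a FANOVA GP can be brought within a factor $\log r$ of quadratic time, and no closer. For interaction indices this factor multiplies the leading cost. For the posterior covariance it affects the prior term, which is cheaper than the data term once $n\gg\log r$.

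The lower bound concerns programs without division or branching, and requires accuracy uniformly as inputs become small. It does not cover approximation to an absolute tolerance, or programs tailored to fixed weights of order above $d/2$, such as those of a product kernel.

## A Proofs

### A.1 Proof of Theorem 2

For disjoint sets $E,F$ we have $e_q(E\cup F)=\sum_ce_c(E)e_{q-c}(F)$. This justifies step 1, and taking $F=\mathcal D\setminus B$ proves (5). The parents of the blocks of a region form a region of the level above, which exceeds it by at most $t$ blocks of size $\beta$. Every $t$-set is a region of level 1. Hence the program is exact, and it is monotone by construction.

Since $\psi_B(a)=0$ for $a>r$, only indices $a,c\le r$ are needed in (5). One removal at level $\beta$ therefore costs $O(\min(\beta,r)^2)$, as does one block in step 1. There are at most $(d/\beta)^t$ regions of level $\beta$, so each row costs

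$$
O\Big(\sum_{\beta=1,2,4,\dots,d}(d/\beta)^t\min(\beta,r)^2\Big).
$$

For $t=1$, the terms decrease geometrically away from $\beta\approx r$, and the sum is $O(dr)$. For $t=2$, each level $\beta\le r$ contributes $d^2$, and the remaining levels contribute $O(d^2)$ together. For $t\ge3$, the sum is at most $d^t\sum_\beta\beta^{2-t}=O(d^t)$.

Now expand an output into monomials. Rounding multiplies each monomial by a product of factors $1+\delta_v$. Let $\nu(\beta)$ be the largest number of such factors in an ESP of a block of size $\beta$. Then $\nu(1)=0$ and $\nu(\beta)\le2\nu(\beta/2)+\beta+1$, so $\nu(\beta)=O(\beta\log\beta)$. A removal at level $\beta$ adds at most $\nu(\beta)+\beta+1$ factors, and step 3 adds $O(n)$. The total is $O(n+d\log d)$, which gives (4). ∎

### A.2 Proof of Proposition 3

Each update in step 1 multiplies two polynomials of degree $O(\beta)$. So does (5), after one sequence is reversed. Karatsuba's method [18] computes such a product with $O(\beta^{\log_23})$ additions, subtractions and multiplications. The cost per row becomes $O\big(\sum_\beta(d/\beta)^2\beta^{\log_23}\big)=O(d^2)$. ∎

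### A.3 Proof of Lemma 7

Consider the first hypothesis. Substitute $\alpha_m=1$, $\gamma_r=1$, and $\gamma_q=0$ for $q<r$. Each $H_{ij}$ is now homogeneous of degree $r$, with monomial set $\mathcal G_{ij}$. Regard the value at a node $v$ as a polynomial $P_v$ in $Z$ with coefficients in the domain $\mathbb R[\delta]$. Monomials and degrees below refer to $Z$. If $P_v\ne0$, let $Q_v$ be its nonzero homogeneous part of lowest degree.

**Outputs.** Let $o$ be the output for $\{i,j\}$. Choose errors $|\delta_v|\le\varepsilon$ at which no nonzero coefficient of $P_o$ vanishes. This gives a real polynomial $G$ with the same monomials as $P_o$. For $Z>0$ and small $\lambda>0$, (3) reads

$$
H_{ij}(Z)/\Lambda\le\lambda^{-r}G(\lambda Z)\le\Lambda H_{ij}(Z).
$$

Let $\lambda\to0$. The parts of $G$ of degree below $r$ vanish on the positive orthant, and hence identically. The part $G_r$ of degree $r$ satisfies $H_{ij}/\Lambda\le G_r\le\Lambda H_{ij}$ for $Z>0$, and by continuity for $Z\ge0$.

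Thus $G_r$ grows at most linearly in each variable, so it is multilinear. At the indicator vector of a set of $r$ variables, $G_r$ and $H_{ij}$ each equal their coefficient on that set. Hence they have the same monomials, and the monomial set of $Q_o$ is $\mathcal G_{ij}$.

**Sums do not cancel.** Suppose $P_v=(1+\delta_v)(P_{v'}\pm P_{v''})\ne0$. We claim that every monomial of a child occurs in $P_v$. If the children coincide or are both leaves, a cancellation would force $P_v=0$. Otherwise, order the nodes topologically with the leaves first, and suppose by symmetry that $v'$ comes after $v''$. Then $v'$ is a gate. The coefficient of a monomial in $P_{v'}\pm P_{v''}$ has the form $(1+\delta_{v'})f\pm g$, where $f$ and $g$ do not involve $\delta_{v'}$. It vanishes only if $f=g=0$, which proves the claim.

**Pruning.** Delete the nodes with $P_v=0$. At each addition or subtraction, keep only the edges from children whose $Q$ has the same degree as $Q_v$. By the claim, the monomials of $Q_v$ are exactly those occurring in the $Q$'s of these children. Then delete all nodes with no path to an output.

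At a multiplication, $Q_v=(1+\delta_v)Q_{v'}Q_{v''}$, and degrees in each variable add. If $Q_v$ is multilinear, its factors are therefore multilinear and share no variable. Descending from the outputs shows that every remaining $Q_v$ is multilinear. Products on disjoint variables have no cancellation, so the monomial sets of the $Q_v$ form the required set circuit.

Under the second hypothesis, make no substitution, let $Q_v$ be the part of *highest* degree, and let $\lambda\to\infty$. Then $\lambda^{-r}H_{ij}(\lambda Z)$ tends to the degree-$r$ part of $H_{ij}$, whose monomial set is $\mathcal G_{ij}$. The parts of $G$ of degree above $r$ vanish, and the rest of the argument is unchanged. ∎

### A.4 Proof of Lemma 8

For $R\subseteq W$, define

$$
P(R)=\prod_{l=1}^s\big(|R\cap A_l|-a_l\big)\in\mathbb F_p.
$$

Expanding in the indicators of the elements gives $P(R)=\sum_{J\subseteq R,\,|J|\le s}c_J$, with $c_\varnothing=\prod_l(-a_l)\ne0$. Fix $W'\subset W$ of size $2p-1$. Then

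$$
\sum_{R\subseteq W',\ |R|=p}P(R)=\sum_{J\subseteq W',\ |J|\le s}c_J\binom{2p-1-|J|}{p-1}=c_\varnothing.
$$

Indeed, by Lucas's theorem the binomial coefficient is $1$ modulo $p$ for $J=\varnothing$, and $0$ for $1\le|J|\le p-1$. So some $p$-set $R_0$ has $P(R_0)\ne0$.

Match the elements of $R_0$ with those of $W\setminus R_0$. Form $R$ by choosing one element from each pair, uniformly and independently. As a function of these $p$ bits, $P$ is a nonzero multilinear polynomial of degree at most $s$. Take one of its monomials of largest degree. However the bits outside that monomial are fixed, a nonzero multilinear polynomial in at most $s$ bits remains. Hence $\Pr[P(R)\ne0]\ge2^{-s}$.

Whenever $P(R)\ne0$, the set $R$ is disjoint from some $B_l$. The probability that $R\cap B_l=\varnothing$ is zero if $B_l$ contains a matched pair, and $2^{-|B_l|}$ otherwise. A union bound completes the proof. ∎

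### A.5 Proof of Theorem 9

Let $k$ be large. We may assume $\chi\le\ln k$. Put

$$
b=\lfloor k^{1/4}\rfloor,\qquad L=\binom{2b+2}{2}\ln k.
$$

**Step 1: The top of the circuit is small.** Call $v$ *light* if $|M_v|\le b$ and $|C_v|\le b$. A node whose family has one member satisfies $M_v\cup C_v=\Omega$, so it is not light. Every light node is therefore a gate that appears in the first sum of (6).

From $\chi\le\ln k$, there are at most $L$ light nodes and at most $L$ roots with $|C_v|\le b$. Since every root has $|C_v|\le k$, there are at most $\binom{k+2}{2}\ln k$ roots in all.

A *boundary node* is a node that is not light, and is either a root or a child of a light node. There are two kinds.

- The *first kind* has $|C_v|>b$. There are at most $2L+\binom{k+2}{2}\ln k\le k^3$ of these.
- The *second kind* has $|C_v|\le b$, and hence $|M_v|>b$. There are at most $3L$ of these. For each, fix $M'_v\subseteq M_v$ of size $b$.

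Let $U$ be the union of all the sets $M'_v$ and of the sets $M_v\cup C_v$ for light $v$. Then $|U|\le5bL\le k/8$.

**Step 2: A random restriction.** By Bertrand's postulate there is a prime $p$ with $k/8\le p\le k/4$. We draw a partition $\Omega=T\sqcup W\sqcup O$ with $|T|=k-p$ and $|W|=2p$, as follows.

Draw $\theta$ uniformly from $[0,1/3]$. Given $\theta$, place the elements of $U$ independently in $T$, $W$ or $O$, with probabilities $\theta$, $1/3$ and $2/3-\theta$. Then distribute $\Omega\setminus U$ uniformly at random, subject to the required sizes. This is possible because each required size is at least $k/4\ge|U|$.

Each element of $U$ lands in $T\cup W$ with probability at most $2/3$. Given the placement of $U$, the set $(T\cup W)\setminus U$ is a uniform subset of $\Omega\setminus U$ of fixed size. Its density is at most $(5k/4)/(15k/8)=2/3$. Therefore every fixed $C\subseteq\Omega$ satisfies

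$$
\Pr[C\cap O=\varnothing\mid\theta]\le(2/3)^{|C|}.
\tag{7}
$$

Call the partition *good* if $C_v\cap O\ne\varnothing$ for every boundary node of the first kind, and

$$
\sum_{v\text{ of the second kind}}2^{-|M'_v\cap W|}\le2^{-b/4-1}.
\tag{8}
$$

By (7), the first condition fails with probability at most $k^3(2/3)^b$. Each term of (8) has expectation $(5/6)^b$. By Markov's inequality, (8) fails with probability at most $6L\,(2^{1/4}\cdot5/6)^b$. Both bounds tend to zero, the second because $(5/6)^4<1/2$. So the partition is good with probability at least $1/2$.

**Step 3: A cover of the middle layer of $W$.** For each light join gate $v$, fix one child $v'$ and put $a_v=\deg v'-|T\cap V_{v'}|$. Call $v$ *active* if

$$
C_v\cap O=\varnothing,\qquad |T\cap M_v|=k-\deg v,\qquad 1\le a_v\le p-1.
\tag{9}
$$

*Claim.* For a good partition, every $p$-set $R\subseteq W$ satisfies one of the following.

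- (i) $R\cap M'_v=\varnothing$ for some boundary node $v$ of the second kind.
- (ii) For some active gate $v$, both $R\cap M_v=\varnothing$ and $|R\cap V_{v'}|=a_v$.

To prove this, let $S=T\cup R$, a set of size $k$. Say that $v$ *carries* $R$ if $S\cap V_v\in\mathcal F_v$ and $R\subseteq V_v$. Any such node satisfies

$$
C_v\cap O=\varnothing,\qquad R\cap M_v=\varnothing,\qquad |T\cap M_v|=|S\setminus V_v|=k-\deg v,
\tag{10}
$$

where the first statement holds because $C_v\subseteq S$.

Some root has $S$ in its family, and so carries $R$. Start there. While the current node is light and has a child that carries $R$, move to that child. If the walk ends at a node that is not light, this is a boundary node. By (10) and goodness it is of the second kind, and (i) holds.

Otherwise the walk ends at a light gate $v$ with no child carrying $R$. It is not a union gate, since a child whose family contains $S\cap V_v$ would carry $R$. So it is a join gate, and $S\cap V_{v'}\in\mathcal F_{v'}$ and $S\cap V_{v''}\in\mathcal F_{v''}$. As neither child carries $R$, the set $R$ meets both $V_{v'}$ and $V_{v''}$. Thus $|R\cap V_{v'}|=\deg v'-|T\cap V_{v'}|=a_v$ lies between $1$ and $p-1$. Together with (10), this shows that $v$ is active and (ii) holds.

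**Step 4: The active gates have large harmonic weight.** Define

$$
Y=\sum_{v\text{ active}}\frac1{1+|M_v\cap W|}.
$$

Fix a good partition. List the active gates so that their values $|M_v\cap W|$ are $g_1\le\dots\le g_h$, where $h\le L$. Let $s$ be an integer with $0\le s\le\min(h,b/4)$, so that $s<p$.

Apply Lemma 8 with the equations $|R\cap V_{v'}|=a_v$ of the first $s$ active gates. For the sets $B_l$, take $M_v\cap W$ for the other active gates and $M'_v\cap W$ for the boundary nodes of the second kind. The Claim supplies the hypothesis of the lemma. Using (8), we obtain

$$
\sum_{l>s}2^{-g_l}\ge2^{-s}-2^{-b/4-1}\ge2^{-s-1}.
$$

This is false for $s=h$, so $h>b/4$. For every integer $0\le s\le b/4$ it gives $L\,2^{-g_{s+1}}\ge2^{-s-1}$, that is, $g_{s+1}\le s+1+\log_2L$. Hence

$$
Y\ge\sum_{s=0}^{\lfloor b/4\rfloor}\frac1{s+2+\log_2L}\ge\ln\frac{b/4}{2+\log_2L}\ge\frac15\ln k.
$$

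Since $Y\ge0$ always, and the partition is good with probability at least $1/2$,

$$
\mathbb E\,Y\ge\tfrac1{10}\ln k.
\tag{11}
$$

**Step 5: The expected weight of a gate is bounded by its charge.** Fix a light join gate $v$. Write $\tau=|M_v|$, $\kappa=|C_v|$ and $c=k-\deg v$. We may assume $0\le c\le\tau$, since otherwise $v$ is never active. As $M_v\subseteq U$,

$$
\begin{aligned}
\mathbb E\left[\frac{\mathbf 1\{|T\cap M_v|=c\}}{1+|W\cap M_v|}\,\middle|\,\theta\right]
&=\sum_{w=0}^{\tau-c}\frac{\tau!}{c!\,(w+1)!\,(\tau-c-w)!}\,\theta^c\,3^{-w}\left(\tfrac23-\theta\right)^{\tau-c-w}\\
&\le\frac3{\tau+1}\binom{\tau+1}{c}\theta^c(1-\theta)^{\tau+1-c}.
\end{aligned}
$$

The inequality follows by summing over $w+1$ in place of $w$ and applying the binomial theorem. The density of $\theta$ is $3$ on $[0,1/3]$, and

$$
\int_0^1\binom{\tau+1}{c}\theta^c(1-\theta)^{\tau+1-c}\,d\theta=\frac1{\tau+2}.
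$$

The sets $M_v$ and $C_v$ are disjoint subsets of $U$, so their placements are independent given $\theta$. By (7) and (9), the contribution of $v$ to $\mathbb E\,Y$ is at most

$$
\frac{9\,(2/3)^\kappa}{(\tau+1)(\tau+2)}
\le\frac{27}2\binom{\tau+2}2^{-1}\binom{\kappa+2}2^{-1}
\le\frac{27}2\binom{\tau+\kappa+2}2^{-1}.
$$

The first inequality uses $\binom{\kappa+2}2(2/3)^\kappa\le80/27<3$, the maximum being attained at $\kappa=3,4$. The second holds because $\binom{x+2}2=(1+x)(1+x/2)$, and $1+x+y\le(1+x)(1+y)$ for $x,y\ge0$.

Summing over $v$ gives $\mathbb E\,Y\le\frac{27}2\chi$. With (11), we conclude that $\chi\ge\frac1{135}\ln k$. ∎

### A.6 Proof of Theorem 4

An exact monotone program satisfies (3) on all nonnegative inputs. Indeed, with $\varepsilon=1/2$, induction on the gates shows that each computed value is within a fixed factor of its exact value. This justifies the last sentence of part 2.

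In part 1, if $r>d/2$, set $\gamma_q=0$ for $q>r'=\lfloor d/2\rfloor$. The result is a stable program for order $r'$, and $\log r\le3\log r'$. We may therefore assume $r\le d/2$ in both parts, and take the set circuit of Lemma 7.

Say that $v$ is *below* $o$ if there is a path, possibly empty, from $v$ to $o$. We use the following fact.

> $(*)$ If $v$ is below $o$, there is a set $B$ disjoint from $V_v$ such that $A\cup B\in\mathcal F_o$ for all $A\in\mathcal F_v$.

To construct $B$, follow the path, and at each join gate add one member of the family of the other child.

Say that $v$ *belongs to row $m$* if $\varnothing\ne V_v\subseteq\{m\}\times\mathcal D$. A node belongs to at most one row, and we then identify its variables with features. A feature is *frozen* at such a node if it lies in all members of $\mathcal F_v$ or in none.

**One circuit for each row and pair.** Fix $m$ and $\{i,j\}$. Take as roots the nodes of degree $r$ that belong to row $m$ and are below the output for $\{i,j\}$. By $(*)$, any node of degree $r$ below this output has its family contained in $\mathcal G_{ij}$.

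Every member $A$ of $\mathcal G_{ij}$ in row $m$ occurs at a root. To see this, descend from the output for as long as some child has $A$ in its family. Since $r\ge2$, the descent ends at a join gate whose children both have positive degree. The union of any member of one child with any member of the other lies in a single row. One of these unions is $A$, so all of them lie in row $m$. This gate is therefore a root.

Keep the nodes below the roots. Every member of a root contains $i$ and $j$. By $(*)$, each of $i,j$ then lies in all or none of the members of each kept family. Deleting $i$ and $j$ from every set thus gives a set circuit on $\Omega=\mathcal D\setminus\{i,j\}$. The union of its root families consists of exactly the $k$-subsets of $\Omega$, where $k=r-2\le|\Omega|/2$.

Let $\chi_{m,ij}$ be its charge (6). There is at least one root, so $\chi_{m,ij}\ge\binom r2^{-1}$. If $r-2\ge k_0$, Theorem 9 gives $\chi_{m,ij}\ge\frac1{135}\ln(r-2)$. Together these show that $\chi_{m,ij}\ge c_1\log r$ for all $r\ge2$, with an absolute constant $c_1>0$.

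**Adding the charges.** Every node charged in $\chi_{m,ij}$ is a gate that belongs to row $m$. Consider such a gate, with $f$ frozen features, of which $g$ are common to all its members.

It appears in the first sum of (6) only when $i$ and $j$ are both frozen. Then $|M_v|+|C_v|+2=f$, so it is charged $\binom f2^{-1}$ for at most $\binom f2$ pairs. It appears in the second sum only when $i$ and $j$ are both common. Then $|C_v|+2=g$, so it is charged $\binom g2^{-1}$ for at most $\binom g2$ pairs. Each gate thus receives total charge at most 2, and

$$
2\cdot\text{size}\ \ge\ \sum_{m=1}^n\sum_{i<j}\chi_{m,ij}\ \ge\ c_1\,n\binom d2\log r.\qquad∎
$$

### A.7 Proof of Corollary 5

The first three statements follow from Theorems 2 and 4, with $1$, $n$ and $n(n+1)/2$ rows respectively. The diagonal of the prior covariance is an order-one task and costs $O(dr)$. For the lower bounds, set $\boldsymbol\alpha=\mathbf 1$, set $\sigma_q=1$ for $q=\min(r,\lfloor d/2\rfloor)$, and set the other $\sigma_q$ to zero. This gives the instance used in A.3 and A.6, up to positive constant factors on the rows. Such factors change only $\Lambda$.

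Finally, $\partial_i\partial_je_r(\mathcal D)=e_{r-2}(\mathcal D\setminus\{i,j\})$ for $i\ne j$, and the diagonal of the Hessian is zero. The algorithm computes these entries as $\psi_{\{i,j\}}(0)$ when $\gamma_r=1$ is the only nonzero weight. Conversely, for $3\le r\le d/2$ they are distinct and none is a leaf, so a monotone program for them has size $s\ge\binom d2$. Multiplying each output by $z_iz_j$ gives an exact monotone program of size at most $3s$ for the order-two task. Part 2 of Theorem 4 yields $s=\Omega(d^2\log r)$. ∎

## Frequently Asked Questions (FAQ)

**Q1: Does the lower bound contradict the quadratic bound of [1]?** No. That bound holds for one feature or one covariance entry at a time. Theorem 4 limits how much work can be shared when all entries are required.

**Q2: Does the lower bound depend on setting most interaction variances to zero?** Part 1 uses that setting, which any program that accepts the variances as inputs must handle. Part 2 allows all orders up to $r\le d/2$ to have positive variances fixed in advance. Exact monotone programs need the logarithm there too.
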